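# The Statistical Price of Closed-Form Duals in Robust Offline Reinforcement Learning with Linearly Structured $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $d$-rectangular linear robust regularized MDP ($d$-RRMDP) of Tang, Liu and Xu (2025), the KL penalty needs one ridge regression per step, but its sample complexity is exponential in $H/\lambda$. The $\chi^2$ penalty has polynomial sample complexity, but needs a separate dual search for each of the $d$ factors. We determine the best trade-off over all $f$-divergences that lie between these two. If the robust update of such a divergence can be computed from $m<d$ regressions, then every learner needs $\exp(\Omega(H/(\lambda m)))$ trajectories, up to polynomial factors. For $d\gtrsim H/\lambda$, the same exponent constrains learners that only approximate the update through adaptive, randomized regression calls. For every $m$, we construct a divergence that attains the exponent up to a constant. Polynomial sample complexity therefore costs $\Theta\big((H/\lambda)/\log(H/\lambda)\big)$ regressions per step in high dimension. Our first family starts at KL and, with three regressions, already lowers the growth rate $e^{H/\lambda}$ to $e^{0.586H/\lambda}$.

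## 1. Introduction

Robust offline reinforcement learning (RL) uses data from a nominal environment to find a policy that tolerates changes in the dynamics (Iyengar, 2005). For large state spaces, Ma et al. (2022) let an adversary perturb the $d$ latent factors of a linear MDP inside divergence balls. Each factor then has its own dual variable, so each step of value iteration involves at least $d$ different regressions (Liu & Xu, 2024).

Tang et al. (2025) replace the balls by a penalty of weight $\lambda$ in order to remove this cost. Their algorithm R2PVI succeeds for the Kullback–Leibler (KL) divergence, where one regression serves all factors. Its suboptimality bound, however, carries the factor $e^{H/\lambda}$, where $H$ is the horizon. For the $\chi^2$ divergence the factor is polynomial, but the factor-wise dual search returns. The framework leaves the choice of $f$ free, which suggests a way to improve both results:

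> *Is there an $f$-divergence whose update is as simple as that of KL and whose sample complexity is as small as that of $\chi^2$?*

We show that there is none between the two, and we determine how close one can come. Write $R=(H-1)/\lambda$. Our contributions are the following.

- We characterize the divergences whose update can be computed exactly from $m<d$ regressions. Only KL allows $m=1$, and $\chi^2$ needs at least $d$ regressions once $R>2$.
- We prove that any such divergence requires about $e^{R/(mf''(1))}$ trajectories. This bound is information-theoretic and holds for every learner.
- We construct divergences with $m$ regressions for which the factor in the R2PVI bound is $\mathrm{poly}(R)\,e^{O(R/m)}$. For fixed $m=2k-1$, the growth rate in $R$ is the smallest zero of the $k$-th Laguerre polynomial, which is at most $3/(m+2)$. The lower bound at the same curvature is $1/m$.
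- We show that approximation does not avoid the trade-off. A learner with $m$ adaptive, randomized regression calls per step needs answers accurate to $\exp(-\Omega(\min\{d,R\}/m))$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\mu g=\mathbb E_{s\sim\mu}g(s)$. The point mass at $s$ is $\delta_s$, the $i$-th unit vector is $\mathbf 1_i$, and $\|x\|_A^2=x^\top Ax$. An exponential polynomial is a finite linear combination of functions $t^je^{ct}$ with $c\in\mathbb C$.

## 2. Related Work

**Regularized robust MDPs.** The penalized formulation is due to Yang et al. (2023) and Zhang et al. (2024), and the latter exploit the closed form for KL. Panaganti et al. (2024) handle general $f$ by learning the dual variable. Tang et al. (2025) introduce the linear structure used here. Their lower bound does not distinguish between divergences.

**Risk-sensitive RL.** The update for one factor is an optimized certainty equivalent (Ben-Tal & Teboulle, 2007). Exponential lower bounds are known for the entropic case (Essakine & Vernade, 2026; Bahrami et al., 2026), and Mortensen & Talebi (2026) treat general certainty equivalents. These works fix the risk measure, while we optimize over it under a budget of regressions. The rare-event test in Appendix C.2 is standard in that literature. Our contribution there is to show that every divergence with a short dual is exposed to it.

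**Finite summaries of distributions.** Rowland et al. (2019) and Marthe et al. (2023) classify statistics that are compatible with distributional dynamic programming. Frongillo & Kash (2021) count the statistics needed to elicit a risk measure. Proposition 4.2 is in this spirit, and its second part is the classical theorem of Levi-Civita (1913). We know of no earlier quantitative trade-off between the number of statistics and the sample size for robust updates.

**Techniques.** Lemma C.1 is an asymmetric version of the Nikolskii-type inequalities of Borwein & Erdélyi (2006). Both lower bounds adapt the elliptical potential argument (Abbasi-Yadkori et al., 2011). The instances in Appendix C.3 resemble augmented-indexing constructions for linear sketches (Do Ba et al., 2010), and the use of Gaussian priors against adaptivity is classical (Traub et al., 1988). Our divergences are built from Chebyshev's extremal polynomials for a ratio of moments (Szegő, 1975) and a substitution in the style of Dolph (1946).

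## 3. Problem Formulation

**The $d$-RRMDP.** The state and action spaces are finite, and no bound depends on their sizes. A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. Rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$, with unknown distributions $\mu_{h,i}$. By Propositions 3.2 and 4.1 of Tang et al. (2025), robust values satisfy
$$Q_h^\pi(s,a)=r_h(s,a)+\sum_{i=1}^d\phi_i(s,a)\,w(\mu_{h,i},V^\pi_{h+1}),\qquad w(\mu,V)=\inf_\nu\{\nu V+\lambda D_f(\nu\|\mu)\},$$
with $V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q^\pi_h(s,a)$. The learner receives $K$ i.i.d. nominal trajectories. Its loss is $\mathrm{SubOpt}(\hat\pi,s)=V_1^\star(s)-V_1^{\hat\pi}(s)$.

**Divergences.** To compare divergences we must fix their scale, since multiplying $f$ by a large constant simply removes the robustness.

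**Definition 3.1.** A closed convex function $f$, equal to $+\infty$ on $(-\infty,0)$, is *admissible* if
$$\tfrac14(x\ln x-x+1)\le f(x)\le(x-1)^2\qquad\text{for all }x\ge0.$$

KL and $\chi^2$ are admissible. Every admissible robust value lies between the KL value with weight $\lambda/4$ and the $\chi^2$ value with weight $\lambda$. In terms of the conjugate $\ell=f^*$, admissibility reads
$$(1+t/2)_+^2-1\le\ell(t)\le(e^{4t}-1)/4.\tag{1}$$
The function $\ell$ is convex and nondecreasing, with $\ell(0)=0$, $\ell'(0)=1$ and $\ell\ge-1$. For $V$ with values in $[0,H-1]$, duality (Ben-Tal & Teboulle, 2007) gives
$$w(\mu,V)=\lambda\max_{\alpha\in[0,R]}\big\{\alpha-\mathbb E_{s\sim\mu}\,\ell(\alpha-V(s)/\lambda)\big\}.\tag{2}$$
A maximizer lies between the extreme values of $V/\lambda$ on the support of $\mu$. In particular, $w(\delta_s,V)=V(s)$.

**Remark 3.2.** Total variation (TV) is not admissible, and it escapes our trade-off. Its update $\mathbb E_\mu\min\{V,\min V+\lambda\}$ sees only a window of width $\lambda$. This update is linear in $\mu$, so the structured and unstructured TV models coincide.

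**Regression calls.** Regressing a label $g(s_{h+1})$ on $\phi(s_h,a_h)$ estimates the vector $(\mu_{h,i}g)_{i\in[d]}$. We abstract this operation in the manner of statistical queries (Kearns, 1998).

**Definition 3.3.** A *regression call* at step $h$ with tolerance $\tau$ takes any $g:\mathcal S\to[-1,1]$. It returns some $u\in\mathbb R^d$ with $|u_i-\mu_{h,i}g|\le\tau$ for all $i$. An *exact update with $m$ regressions* is a deterministic procedure that, given a finite $\mathcal S$ and $V:\mathcal S\to[0,H-1]$, makes at most $m$ adaptive calls with $\tau=0$ and always outputs $(w(\mu_{h,i},V))_{i\in[d]}$.

We count distinct labels, so a different label for each factor counts as $d$ regressions, as in Liu & Xu (2024). An implementation with direct access to the regression weights can share work among labels. We make no claim about running time.

## 4. R2PVI with $m$ Regressions

We first identify the divergences that admit an exact update. We then give the algorithm and instantiate it with two new families.

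**Definition 4.1.** The *order* of $f$ is the dimension of
$$W=\operatorname{span}\{v\mapsto\ell(\alpha-v)-\ell(\alpha):\alpha\in[0,R]\}\subset C[0,R].$$

**Proposition 4.2.** *Let $f$ be admissible.*

*(a) For $m<d$, an exact update with $m$ regressions exists if and only if $f$ has order at most $m$.*

*(b) The order is finite if and only if $\ell$ is an exponential polynomial on $(-R,R)$. It is one if and only if $\ell(t)=(e^{ct}-1)/c$ there, which is the conjugate of a multiple of KL.*

The conjugate of $\chi^2$ is not smooth at $-2$. Hence $\chi^2$ needs at least $d$ regressions when $R>2$.

Suppose $f$ has order $m$. By Auerbach's lemma, $W$ has a basis $g_1,\dots,g_m$ of unit supremum norm whose coordinate functionals have norm one. Convexity gives $\ell(\alpha)-\ell(\alpha-R)\le\ell(R)$, so
$$\ell(\alpha-v)=\ell(\alpha)+\sum_{j=1}^mc_j(\alpha)g_j(v),\qquad |c_j(\alpha)|\le\ell(R).\tag{3}$$

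**Algorithm 1 (R2PVI for a divergence of order $m$).** Split the trajectories evenly into $H$ folds, and let $\mathcal D_h$ contain the step-$h$ transitions of fold $h$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $\Lambda_h=I+\sum_{(s,a,s')\in\mathcal D_h}\phi(s,a)\phi(s,a)^\top$.
2. For $j\in[m]$, compute $u^j=\Lambda_h^{-1}\sum_{(s,a,s')\in\mathcal D_h}\phi(s,a)\,g_j(\hat V_{h+1}(s')/\lambda)$.
3. For $i\in[d]$, set $\hat w_{h,i}=\lambda\max_{\alpha\in[0,R]}\{\alpha-\ell(\alpha)-\sum_jc_j(\alpha)u^j_i\}$.
4. Set $\Gamma_h=\beta\sum_i\|\phi_i\mathbf 1_i\|_{\Lambda_h^{-1}}$, and let $\hat Q_h$ be $\langle\phi,\theta_h+\hat w_h\rangle-\Gamma_h$ clipped to $[0,H-h+1]$.
5. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h=\max_a\hat Q_h$.

Step 3 is still a scalar maximization, but it involves only $m$ numbers and never returns to the data. The statistical cost of the algorithm is governed by $\ell(R)$, which we now make small.

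### 4.1 R2PVI with Laguerre Divergences

Let $L_k$ be the $k$-th Laguerre polynomial and $\gamma_k$ its smallest zero. Define $f=\ell^*$ by $\ell(0)=0$, $\ell'(0)=1$ and
$$\ell''(t)=e^{\gamma_kt}\left(\frac{L_k(-\gamma_kt)}{1+t}\right)^2.\tag{4}$$
For $k=1$ this is KL.

**Proposition 4.3.** *This divergence satisfies $\frac12D_{\rm KL}\le D_f\le D_{\chi^2}$ and $f(0)=f''(1)=1$. Its order is at most $2k-1$ for every $R$. Moreover, $\gamma_k\le3/(2k+1)$, and for $R\ge2$,*
$$\ell(R)\le\min\big\{e^R,\ R^2e^{\gamma_kR+5\sqrt R}\big\}.$$

The update needs only the labels $v^je^{-\gamma_kv}$ for $0\le j\le2k-2$. The divergence agrees with KL to second order for small shifts, and it has the same value at $x=0$. It charges more for amplifying a rare outcome by a very large factor, which is why it needs fewer samples.

### 4.2 R2PVI with Legendre Divergences

The term $5\sqrt R$ dominates once $k\gg\sqrt R$. Beyond that point we use a conjugate that is polynomial on $[-R,R]$, built from Legendre polynomials in Appendix A.4. Together, the two families cover every budget.

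**Proposition 4.4.** *For every $R\ge2$ and $m\ge1$, there is an admissible $f$ of order at most $m$ with $\ell(R)\le(4R)^{11}e^{43R/m}$.*

## 5. Suboptimality Analysis

### 5.1 Instance-Dependent Upper Bound

Following Tang et al. (2025), let $\mathcal U^\lambda$ contain the kernels whose factors satisfy $D_f(\nu_{h,i}\|\mu_{h,i})\le\max_sV^\star_{h+1}(s)/\lambda$.

**Theorem 5.1.** *Let $f$ be admissible of order at most $m$, and set $\beta=m\lambda\ell(R)\big(\sqrt d+\sqrt{2\ln(2dmH/\delta)}\big)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $s$,*
$$\mathrm{SubOpt}(\hat\pi,s)\le2\beta\sup_{P\in\mathcal U^\lambda}\sum_{h=1}^H\mathbb E^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\mathbf 1_i\|_{\Lambda_h^{-1}}\,\Big|\,s_1=s\Big].$$
*If Step 2 instead uses calls of tolerance $\tau$ and $\Gamma_h=m\lambda\ell(R)\tau$, then $\mathrm{SubOpt}(\hat\pi,s)\le2Hm\lambda\ell(R)\tau$.*

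If $\Lambda_h\succeq\kappa(K/H)I$, the first bound is at most $2\beta H^{3/2}/\sqrt{\kappa K}$. With Proposition 4.4, accuracy $\varepsilon$ then takes $e^{86R/m}$ trajectories, times a polynomial in $d,m,H,R,1/\kappa,1/\varepsilon$ and $\ln(1/\delta)$.

### 5.2 Information-Theoretic Lower Bound

The next theorem places no restriction on the learner. By (1), an admissible $f$ of finite order has $\ell''(0)=1/f''(1)\ge1/2$.

**Theorem 5.2.** *Let $R>2$, let $f$ be admissible of order at most $m$, and put $y=(R-2)/(mf''(1))$. Suppose that*
$$K\le\frac{e^{y-1}-1}{y}.$$
*Then there are two $d$-RRMDPs with $d=4$ and the same features and rewards, and a behavior policy with $\mathbb E[\phi\phi^\top]\succeq I/8$ at every step, with the following property. On one of the two instances, any given learner has $\max_s\mathrm{SubOpt}(\hat\pi,s)\ge\lambda/8$ with probability at least $3/8$.*

Theorems 5.1 and 5.2 show that, up to polynomial factors, the best sample complexity among admissible divergences of order $m$ is
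$$\exp\big(\Theta(R/m)\big).$$
It is polynomial in $R$ if and only if $m=\Omega(R/\log R)$.

**Table 1.** Regressions per step and the leading term of $\ln\ell(R)$ as $R\to\infty$. The sample complexity lies between $\ell(R-1)$ and $\ell(R)^2$, up to polynomial factors.

| Divergence | Regressions | $\ln\ell(R)$ |
|---|---|---|
| KL (Tang et al., 2025) | $1$ | $R$ |
| $\chi^2$ (Tang et al., 2025) | at least $d$ | $2\ln R$ |
| Laguerre, $k=2$ | $3$ | $(2-\sqrt2)R$ |
| Laguerre, $k=(m+1)/2$ | $m$ (odd, fixed) | at most $3R/(m+2)$ |
| Proposition 4.4 | any $m$ | at most $43R/m+11\ln R$ |
| Any admissible $f$ (Lemma C.1) | $m<d$ (fixed) | at least $R/(mf''(1))$ |

### 5.3 Lower Bound for Approximate Updates

One might keep a statistically cheap divergence such as $\chi^2$ and approximate its update with a few well-chosen labels. The same exponent appears.

**Theorem 5.3.** *Let $f$ be admissible, of finite or infinite order. Let $n=\min\{d-2,\lfloor R\rfloor\}\ge3$, $m\le n$ and*
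$$\tau\ge e^{-n/(74m)}.$$
*Consider any randomized learner that accesses the dynamics through at most $m$ adaptive regression calls per step. There are a $d$-RRMDP and a way of answering the calls within tolerance $\tau$ such that, with probability at least $1/2$,*
$$\max_s\mathrm{SubOpt}(\hat\pi,s)>\frac{\lambda}{2000\,n\sqrt{\ln(4n)}}.$$

Regression on $K$ trajectories has worst-case error of order at least $K^{-1/2}$. A guarantee at this accuracy that rests only on the accuracy of the regressions therefore needs $K\gtrsim e^{n/(37m)}$. For $d\ge R+2$, Theorem 5.1 and Proposition 4.4 match the required tolerance up to a constant in the exponent and polynomial factors.

## 6. Conclusion

Among divergences between KL and $\chi^2$, the exponential factor of R2PVI is the price of its single regression. With $m$ regressions the exponent can be divided by a quantity of order $m$, and by no more. Our constants in the exponent do not match, and it is open whether the Laguerre divergences are exactly optimal at fixed order. Theorem 5.3 also leaves open what can be saved at accuracies much coarser than $\lambda/n$.

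## A. Proof of the Properties of the Divergences

### A.1 Proof of Proposition 4.2

**Part (a).** If the order is at most $m$, then (2) and (3) give an exact update.

Suppose the order exceeds $m$. Elements of $W$ vanish at $0$, and linear independence survives small changes of $\alpha$. So there are $\alpha_1,\dots,\alpha_{m+1}\in(0,R)$ such that the functions $1$ and $G_i=\ell(\alpha_i-\cdot)$ are linearly independent on a finite set $\mathcal S\subset[0,R]$ containing $0$ and $R$. Let $V(v)=\lambda v$.

By (1), subgradients of $\ell$ exceed $1$ at positive points and are below $1$ at negative points. Fix a subgradient at $\alpha_i-v$ for each $v\in\mathcal S$. Some distribution $\mu_i$ with full support averages them to $1$, so $\alpha_i$ maximizes (2) for $\mu_i$. Use $\mu_1,\dots,\mu_{m+1}$ as the first factors, which is possible since $m<d$, and run the procedure.

Its labels and the constants span a space of dimension at most $m+1$, which must miss some $G_i$. Choose a signed measure $\sigma$ that annihilates this space and has $\sigma G_i<0$. Scale it so that $\mu_i+\sigma\ge0$. Replacing $\mu_i$ by $\mu_i+\sigma$ changes no answer. Yet evaluating (2) at $\alpha_i$ gives
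$$w(\mu_i+\sigma,V)\ge w(\mu_i,V)-\lambda\sigma G_i>w(\mu_i,V).$$
The procedure is therefore wrong on one of the two inputs.

**Part (b).** Translates of an exponential polynomial span a finite-dimensional space. Conversely, suppose $\widetilde W=W+\mathbb R1$ is finite-dimensional. It is then closed in the space of distributions on $(0,R)$, and it is spanned by $1$ and the functions $\ell(\alpha-\cdot)$ with $0<\alpha<R$. Difference quotients in $\alpha$ show that $\widetilde W$ is invariant under $d/dv$. By the Cayley–Hamilton theorem, $\ell$ solves one linear differential equation with constant coefficients on every interval $(\alpha-R,\alpha)$. Hence it is an exponential polynomial on $(-R,R)$.

If the order is one, the kernel $\ell'(\alpha-v)$ has rank one, so $\ell'(\alpha-v)=\ell'(\alpha)\ell'(-v)$. Differentiating at $v=0$ gives $\ell''=\ell''(0)\ell'$ on $[0,R)$, and on $(-R,R)$ by analyticity. The converse is immediate. ∎

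### A.2 A Criterion for Admissibility

**Lemma A.1.** *Let $b\in[1,2]$, and let $q:\mathbb R\to[0,\infty)$ be piecewise continuous with*

1. *$\int_{-\infty}^0q=1$ and $\int_{-\infty}^0|t|q(t)\,dt\le1$;*
2. *$q$ nondecreasing on $[-2,0]$;*
3. *$\int_0^tq\ge q(0)t$ and $q(t)\le be^t$ for all $t\ge0$.*

*Define $\ell(0)=0$ and $\ell'(t)=\int_{-\infty}^tq$. Then $f=\ell^*$ is admissible and $\frac1{2b}D_{\rm KL}\le D_f\le D_{\chi^2}$.*

*Proof.* By conjugation, it suffices to show $(1+t/2)_+^2-1\le\ell(t)\le(e^{2bt}-1)/(2b)$.

For $t\ge0$, we have $\ell'(t)\le1+b(e^t-1)\le e^{2bt}$. For $t\le0$, the bound $q\le b$ on $[-2,0]$ gives $\ell'(t)\ge(1+bt)_+$, so
$$\ell(t)\le\frac{(1+bt)_+^2-1}{2b}\le\frac{e^{2bt}-1}{2b}.$$
This proves the upper bound.

Condition 1 gives $\ell\ge-1$, which is the lower bound for $t\le-2$. For $0<t\le2$, Taylor's formula gives
$$\frac{\ell(-t)+t-t^2/4}{t^2}=\int_0^1(1-u)\big(q(-ut)-\tfrac12\big)du.$$
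The right side is nonincreasing in $t$, and the left side is nonnegative at $t=2$. Both are therefore nonnegative on $(0,2]$. This proves the lower bound on $[-2,0]$ and also forces $q(0)\ge1/2$. Condition 3 then gives $\ell'(t)\ge1+t/2$ for $t\ge0$. ∎

### A.3 Proof of Proposition 4.3

We use the following standard facts (Szegő, 1975). The polynomial $L_k(x)=\sum_j\binom kj(-x)^j/j!$ has $k$ simple positive zeros. It solves $xL''+(1-x)L'+kL=0$, and it is orthogonal to lower degrees under $e^{-x}dx$ on $[0,\infty)$.

Write the zeros as $\gamma=\gamma_k$ and $\gamma r_2,\dots,\gamma r_k$. The function in (4) is $q(t)=e^{\gamma t}p(t)^2$, where $p(t)=\prod_{j\ge2}(1+t/r_j)$. Evaluating the differential equation at $\gamma$ gives
$$2\sum_{j\ge2}\frac1{r_j-1}=1-\gamma.$$
Thus every $r_j\ge3$, and $q$ is nondecreasing on $[-3,\infty)$. For $t\ge0$, we also get $1\le q(t)\le\exp(t(\gamma+2\sum_j1/r_j))\le e^t$. Since $L_k'(0)=-k$,
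$$k\gamma=1+\sum_{j\ge2}\frac1{r_j}\le1+\frac{1-\gamma}2,$$
which gives $\gamma\le3/(2k+1)$.

Because $(1+t)p(t)=L_k(-\gamma t)$, orthogonality gives $\int_{-\infty}^0(1+t)q=0$. Next,
$$\frac d{dt}\big[(1+t)q\big]=q+e^{\gamma t}L_k(-\gamma t)(\gamma p+2p').$$
The last term integrates to zero over $(-\infty,0]$, again by orthogonality. Hence $\int_{-\infty}^0q=q(0)=1$ and $\int_{-\infty}^0|t|q=1$. Lemma A.1 applies with $b=1$. We also obtain $f(0)=-\inf\ell=1$ and $f''(1)=1/q(0)=1$.

The function $\ell+1$ is $e^{\gamma t}$ times a polynomial of degree $2k-2$, so the order is at most $2k-1$. Finally, for $t\ge0$,
$$L_k(-\gamma t)\le\sum_{j\ge0}\frac{(3t/2)^j}{j!^2}\le e^{2\sqrt{3t/2}},$$
so $q(t)\le\min\{e^t,e^{\gamma t+5\sqrt t}\}$. Integrating twice gives the bound on $\ell(R)$. ∎

### A.4 Proof of Proposition 4.4

If $m\le8\sqrt R$, take $k=\lceil m/2\rceil$ in Proposition 4.3. Then $\gamma_kR+5\sqrt R\le43R/m$, and we are done. Otherwise put $k=\lfloor(m+2)/4\rfloor$. Since $m\ge12$, we have $k\ge11m/48$, so $k\ge m/5$ and $k^2\ge3R$.

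**A Legendre kernel.** The Legendre polynomial $P_k$ has $k$ simple zeros in $(-1,1)$ and satisfies $|P_k|\le1$ there. It is orthogonal to lower degrees on $[-1,1]$, and it solves $(1-x^2)P''-2xP'+k(k+1)P=0$. It has the expansion $P_k(1+2u)=\sum_j\binom kj\binom{k+j}ju^j$.

Write its zeros as $1-\gamma>1-\gamma r_2>\dots>1-\gamma r_k$, and set
$$\Psi(s)=\left(\frac{P_k(1+\gamma s)}{1+s}\right)^2=\prod_{j\ge2}(1+s/r_j)^2.$$
The differential equation at $1-\gamma$ and the value of $P_k'(1)$ give
$$2\sum_{j\ge2}\frac1{r_j-1}=\frac{2(1-\gamma)}{2-\gamma}\le1,\qquad \frac{\gamma k(k+1)}2=1+\sum_{j\ge2}\frac1{r_j}\in[1,\tfrac32].$$
We record four consequences.

- **(i)** $\Psi$ is nondecreasing on $[-3,\infty)$, and $(\ln\Psi)'\le1$ on $[-1,\infty)$.
- **(ii)** $\Psi\le1$ on $[-2/\gamma,0]$. This follows from (i) for $s\ge-2$ and from $|P_k|\le1$ for $s\le-2$.
- **(iii)** $\int_{-2/\gamma}^0(1+s)\Psi(s)\,ds=0$, by orthogonality.
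- **(iv)** For $s\ge0$ and $j\in[k]$, we have $(s/j^2)^{2j}/(1+s)^2\le\Psi(s)\le e^{5\sqrt s}$. This follows from the expansion and the bounds $(k(k+1)/j^2)^j\le\binom kj\binom{k+j}j\le(k(k+1))^j/j!^2$.

**The divergence.** We bend the argument of $\Psi$ so that its growth stops early. Let
$$j_0=\lceil\log_4R\rceil\le k,\qquad a=\max\{3R^2/k^2,\ 22j_0^2\},\qquad s(t)=t-t^2/a.$$
For $|t|\le R$ we have $-2/\gamma\le s(t)\le a/4$, because $R+R^2/a\le2k^2/3\le2/\gamma$. Put $Z=\int_{-R}^0\Psi(s(t))\,dt$. Define $q(t)=\Psi(s(t))/Z$ on $[-R,R]$, extended by $0$ to the left and by $q(0)$ to the right. By (i),
$$Z\ge\int_0^{4/5}e^{-5t/4}dt>\tfrac12.$$

We check the conditions of Lemma A.1 with $b=2$.

*Condition 1.* Let $T\ge0$ have density $q(-t)$, and put $S=T+T^2/a\ge T$. The density of $S$ is $\Psi(-x)\omega(x)$ for a nonincreasing $\omega\ge0$ on $[0,2/\gamma]$. By (iii),
$$\mathbb E[S-1]\le\omega(1)\int_0^{2/\gamma}(x-1)\Psi(-x)\,dx=0.$$
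Hence $\mathbb ET\le1$.

*Condition 2.* On $[-2,0]$, the function $s$ increases and stays above $-3$, so (i) applies.

*Condition 3.* Facts (i) and (ii) give $q(t)\le2e^t$ for $t\ge0$. On $[0,a]$ we have $q\ge q(0)$. Suppose $a<R$. Since $s\ge3a/16\ge4j_0^2$ on $[a/4,3a/4]$, fact (iv) gives
$$\int_0^a\Psi(s(t))\,dt\ge11j_0^2\cdot\frac{16^{j_0}}{25j_0^4}\ge4^{j_0}\ge R.$$
So $\int_0^tq\ge q(0)t$ for all $t\ge0$.

**Order and growth.** On $[-R,R]$, the function $\ell$ is a polynomial of degree $4k-2\le m$, which bounds the order. By (ii) and (iv),
$$\max_{[0,R]}q\le2e^{5\sqrt a/2}\le2\max\{e^{22R/m},e^{12j_0}\}\le2(4R)^9e^{22R/m}.$$
The claim follows from $\ell(R)\le R+\frac12R^2\max_{[0,R]}q$. ∎

## B. Proof of the Upper Bound

We use Lemma C.1 of Tang et al. (2025), whose proof does not depend on the divergence. It states that if $|\sum_i\phi_i(\hat w_{h,i}-w(\mu_{h,i},\hat V_{h+1}))|\le\Gamma_h$ for all $(h,s,a)$, then
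$$\mathrm{SubOpt}(\hat\pi,s)\le2\sup_{P\in\mathcal U^\lambda}\sum_h\mathbb E^{\pi^\star,P}[\Gamma_h(s_h,a_h)\mid s_1=s].$$

Write $\bar g_j=g_j(\hat V_{h+1}/\lambda)$. By (2) and (3),
$$|\hat w_{h,i}-w(\mu_{h,i},\hat V_{h+1})|\le m\lambda\ell(R)\max_j|u_i^j-\mu_{h,i}\bar g_j|.$$
This proves the statement for calls of tolerance $\tau$.

For ridge regression, condition on the other folds and on the state–action pairs in $\mathcal D_h$. The labels are then independent and lie in $[-1,1]$. The estimate $u_i^j$ is a weighted sum of them, with squared weights adding up to at most $\|\mathbf 1_i\|^2_{\Lambda_h^{-1}}$. Its bias is $-\mathbf 1_i^\top\Lambda_h^{-1}(\mu_{h,l}\bar g_j)_{l\in[d]}$, which has absolute value at most $\sqrt d\,\|\mathbf 1_i\|_{\Lambda_h^{-1}}$. Hoeffding's inequality and a union bound over $(h,i,j)$ complete the proof of Theorem 5.1. ∎

## C. Proof of the Lower Bounds

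### C.1 Finite Order Forces Exponential Growth

**Lemma C.1.** *Let $f$ be admissible of order at most $m$. For $0<T<R$ and $y=T\ell''(0)/m$, we have $\ell'(T)\ge(e^{y-1}-1)/y$.*

*Proof.* By Proposition 4.2, $q=\ell''$ is smooth and nonnegative on $[-T,T]$. The functions $q(\alpha-\cdot)$ are second derivatives of elements of $W$, so the kernel $q(\alpha-x)$ has rank at most $m$ on $[0,T]^2$. Hence
$$U=\operatorname{span}\{q(\cdot-x):x\in[0,T]\}\subset C[0,T]$$
has dimension at most $m$.

Put $M=\ell'(T)$ and $\eta=1/(yM)$. For $x\in[0,T]$, define a norm on $U$ and its partition function with respect to Lebesgue measure:
$$N_x(g)=\int_0^x|g|+\eta\int_0^T|g|,\qquad Z(x)=\int_Ue^{-N_x(g)}dg.$$
Let $\mathbb E_x$ denote expectation under the density $e^{-N_x}/Z(x)$. Then $-(\ln Z)'(x)=\mathbb E_x|g(x)|$. Since $N_T=(1+1/\eta)N_0$,
$$\int_0^T\mathbb E_x|g(x)|\,dx=\ln\frac{Z(0)}{Z(T)}\le m\ln(1+1/\eta).\tag{5}$$

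For any $u\in U$, integration by parts in the direction $u$ gives
$$u(x)=\mathbb E_x[g(x)\,\partial_uN_x(g)]\le N_x(u)\,\mathbb E_x|g(x)|.$$
Take $u=q(\cdot-x)$. Then $u(x)=\ell''(0)$. Since $\ell'\ge0$, we also have $N_x(u)\le\ell'(0)+\eta\ell'(T-x)\le1+1/y$. Substituting into (5) gives
$$\ln(1+yM)\ge\frac{y}{1+1/y}\ge y-1.\qquad∎$$

### C.2 Proof of Theorem 5.2

Lemma C.1 with $T=R-2$ and convexity give $\ell(R-1)\ge\ell'(R-2)\ge K$.

Take states $s_+,s_-$, actions $1,2$ and one-hot features. The reward is $1$ at $s_+$ for $h\ge2$, and $0$ otherwise. Both states are absorbing, with one exception. In instance $\xi\in\{1,2\}$, the action $3-\xi$ at $s_+$ in step $1$ leads to $s_-$ with probability $p=1/(2K)$. The data use a uniform initial state and uniform actions, so every pair has probability at least $1/8$ at every step.

By (2) with $\alpha=R-t$, the wrong action loses
$$\lambda\min_{0\le t\le R}\{t+(1-p)\ell(-t)+p\ell(R-t)\}\ge\lambda\min_{0\le t\le R}\{[t+\ell(-t)]+p\ell(R-t)\}.$$
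Both terms on the right are nonnegative. For $t\ge1$, the first is at least $1/4$ by (1). For $t\le1$, the second is at least $1/2$. The loss is thus at least $\lambda/4$.

The two laws of the dataset are within total variation $Kp/2=1/4$. On one instance, the learner therefore gives the wrong action weight at least $1/2$ with probability at least $3/8$. ∎

### C.3 Construction of Hard Instances for Theorem 5.3

Set
$$b=2\sqrt{\ln(4n)},\qquad \omega=\frac1{8nb},\qquad \epsilon=8n\tau,\qquad \varepsilon_0=\frac{\omega}{120}.$$
The suboptimality claimed in the theorem is smaller than $\lambda\varepsilon_0$.

**Known part.** We use factors $+,-,1,\dots,n$. The states $s_\pm$ have features $\mathbf 1_\pm$, and $\mu_{h,\pm}=\delta_{s_\pm}$. Set $\theta_1=0$ and $\theta_h=\mathbf 1_+$ for $h\ge2$. For $t\in[0,R]$, let $\psi_t=\frac tR\mathbf 1_++(1-\frac tR)\mathbf 1_-$.

- The level states $x_0,\dots,x_n$ have $\phi(x_j,\cdot)=\psi_j$. Every policy has $V_2(x_j)=j\lambda$.
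- The decision states $s_{i,t}$ are indexed by $i\in[n]$ and by $t$ in a grid of $[0,R]$ with mesh at most $\varepsilon_0$ that includes both endpoints. Action $1$ has feature $\mathbf 1_i$. Action $2$ has feature $\psi_t$, and hence value $t\lambda$ at step $1$.

Any factor distribution not otherwise specified equals $\delta_{s_-}$.

**Random part.** Draw independent standard Gaussians $z_{ij}$ for $1\le i\le j\le n$, and $\xi_{ik}$ for $i\in[n]$, $k\in[m]$. Set
$$\mu_{1,i}=\tfrac12\delta_{x_{i-1}}+\tfrac12\mathrm{Unif}\{x_{i-1},\dots,x_n\}+\omega\sum_{j=i}^nz_{ij}(\delta_{x_j}-\delta_{x_{j-1}}).$$
The $k$-th call at step $1$, with label $g^k$, returns $\mu_{1,i}g^k+\omega\epsilon\xi_{ik}$ in coordinate $i\in[n]$. All other answers are exact and carry no information.

Let $E$ be the event that all these Gaussians lie in $[-b,b]$. There are at most $2n^2$ of them, so $\Pr(E)\ge3/4$. On $E$, the perturbation changes each mass by at most $1/(4n)$. Each $\mu_{1,i}$ is then a distribution with mass at least $1/2$ at $x_{i-1}$. The answers have error at most $\omega\epsilon b=\tau$. We extend the learner arbitrarily to answer sequences on which it is undefined, and we assume that it makes exactly $m$ calls at step $1$.

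### C.4 Proof of Theorem 5.3

On $E$, let $X_i=w(\mu_{1,i},V_2)/\lambda$.

**Step 1: a good policy estimates every $X_i$.** Let $\hat X_i$ be the largest grid point $t$ with $\hat\pi_1(1|s_{i,t})\ge1/2$, or $0$ if there is none. Suppose $\max_s\mathrm{SubOpt}(\hat\pi,s)\le\lambda\varepsilon_0$. Then the better action has weight above $1/2$ whenever $|t-X_i|>2\varepsilon_0$. Hence
$$|\hat X_i-X_i|\le3\varepsilon_0=\omega/40\qquad\text{for all }i.\tag{6}$$

**Step 2: $X_i$ is sensitive to its lowest level.** Fix a point of $E$, and let $\alpha\ge i-1$ maximize (2) for $\mu_{1,i}$. As a function of $(z_{ij})_{j\ge i}$, the value $X_i$ is convex, with subgradient $\omega c$ given by
$$c_j=\ell(\alpha-j+1)-\ell(\alpha-j).$$
The $c_j$ are nonnegative and nonincreasing in $j$. By convexity and (1), $c_i\ge\ell(0)-\ell(-1)>1/5$.

Put $t=\alpha-i+1\ge0$. Since $X_i\ge i-1$, half of the mass lies at $x_{i-1}$, and $\ell\ge-1$, we have
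$$0\le t-\tfrac12\ell(t)+\tfrac12\le\tfrac t2-\tfrac{t^2}8+\tfrac12.$$
So $t<5$. Convexity gives $\ell(t-1)\le(t-1)_+c_i\le4c_i$. Therefore
$$\sum_{j>i}c_j\le\ell(t-1)+1\le9c_i,\qquad \sum_{j>i}c_j^2\le9c_i^2.$$
By the Cauchy–Schwarz inequality, every direction $\sigma$ with
$$\sigma_i=1,\qquad\sum_{j>i}\sigma_j^2\le\tfrac1{36}\tag{7}$$
has $c^\top\sigma\ge c_i/2\ge1/10$. Throughout $E$, the value $X_i$ thus increases along $\sigma$ at rate at least $\omega/10$.

**Step 3: one such direction is invisible.** Fix the learner's random seed and the transcript. Let
$$a_j=\big(g^k(x_j)-g^k(x_{j-1})\big)_{k\in[m]}\in[-2,2]^m.$$
The answers for factor $i$ reveal exactly $\sum_{j\ge i}z_{ij}a_j+\epsilon\xi_i$. Define
$$G_i=\epsilon^2I+\sum_{j>i}a_ja_j^\top,\qquad\eta_i=a_i^\top G_i^{-1}a_i.$$
The matrix determinant lemma and the AM–GM inequality give
$$\prod_{i=1}^n(1+\eta_i)=\frac{\det G_0}{\det G_n}\le\Big(1+\frac{4n}{\epsilon^2}\Big)^m=\Big(1+\frac1{16n\tau^2}\Big)^m.$$
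With $x=n/(37m)\ge1/37$, we have $\tau^{-2}\le e^x$ and $1/(16n)\le1-e^{-x}$. The product is therefore at most $e^{n/37}\le(37/36)^n$. Choose the first $i$ with $\eta_i\le1/36$, and set
$$\sigma_i=1,\qquad\sigma_j=-a_j^\top G_i^{-1}a_i\quad(j>i),\qquad\zeta=-\epsilon G_i^{-1}a_i.$$
Then $\sum_{j\ge i}\sigma_ja_j+\epsilon\zeta=0$ and $\sum_{j>i}\sigma_j^2+\|\zeta\|^2=\eta_i$. So $\sigma$ satisfies (7). Moving the Gaussians of factor $i$ along $e=(\sigma,\zeta)$ changes no answer.

**Step 4: conclusion.** Each label is determined by the seed and the earlier answers. By induction on the calls, the law of $(z,\xi)$ given the seed and transcript is a standard Gaussian conditioned on the observed linear equations. The index $i$, the vector $e$ and the estimate $\hat X_i$ are fixed under this conditioning, and $e$ lies in the null space of the equations.

We can therefore write $(z,\xi)=\Theta e+Y$, where $\Theta\sim\mathcal N(0,\|e\|^{-2})$ is conditionally independent of $Y$. Since $\|e\|^2\le37/36$, the density of $\Theta$ is below $1/2$.

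Given $Y$, the event $E$ restricts $\Theta$ to an interval. By Step 2, the part of this interval on which $|\hat X_i-X_i|\le\omega/40$ has length at most $1/2$. So $E$ and (6) hold together with probability at most $1/4$.

With probability at least $1/2$, then, $E$ holds and $\max_s\mathrm{SubOpt}(\hat\pi,s)>\lambda\varepsilon_0$. By averaging, some fixed $(z,\xi)\in E$ makes the learner fail with probability at least $1/2$ over its own randomness. This choice specifies the instance and the answers. ∎
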